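\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathcal{R}_T}
\newcommand{\PReg}{\overline{\mathcal{R}}_T}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lh}{\widehat{\ell}}
\newcommand{\pt}{\widetilde{p}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{\textbf{Private Bandits against Adaptive Adversaries:\\ Minimax Regret and a Fourth-Root Price of Privacy}}
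\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differentially private bandit algorithm must perturb what it learns, and an adversary who watches its actions can exploit the perturbation. The best regret attainable against such an adaptive adversary was left open by \citet{asi2025}. We show that, with $K$ arms, $T$ rounds and privacy level $\eps\le1$, it equals
\[
\min\bigl\{T,\ \sqrt{KT}+\Gamma\bigr\},
\qquad
\Gamma=\min\bigl\{K^{3/4}T^{1/4}/\eps,\ \sqrt{KT/\eps}\bigr\},
\]
up to a factor $O(\log^{3/2}T)$. Ignoring logarithms, privacy is therefore free down to $\eps=(K/T)^{1/4}$ and no further, and learning remains possible down to $\eps=K/T$. The upper bound holds with high probability and under pure privacy. The lower bound holds even for pseudo-regret and under approximate privacy. We also show that under pure privacy and full information the minimax regret is $\min\{T,\sqrt T+\Gamma\}$, up to the same factor.
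\end{abstract}

\section{Introduction}

In the adversarial multi-armed bandit problem~\citep{auer2002}, a learner repeatedly chooses one of $K$ arms and sees only the loss of that arm. When each loss is the response of a person, the published sequence of choices should not reveal any single response. Differential privacy~\citep{dwork2014} is the standard way to formalize this requirement.

If the choices are public, however, later losses may depend on them. The best known guarantee for private adversarial bandits does not allow this dependence. \citet{asi2025} obtain regret $O(\sqrt{KT/\eps})$ against an \emph{oblivious} adversary by holding one arm for about $1/\eps$ rounds at a time. An \emph{adaptive} adversary can simply penalize the arm being held, and those authors leave the adaptive rates as an open problem. Adding noise to every loss survives adaptivity, but gives regret $\widetilde O(\sqrt{KT}/\eps)$. The lower bound inherited from stochastic bandits is only of order $\sqrt{KT}+K/\eps$.

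In this paper we close this gap, up to logarithms, in all three parameters. Neither bound is tight, and for $K\le T$ the minimax regret passes through four regimes.
\begin{center}
\begin{tabular}{ll}
\toprule
Privacy level & Minimax regret, up to logarithms\\
\midrule
$(K/T)^{1/4}\le\eps\le1$ & $\sqrt{KT}$\\
$(K/T)^{1/2}\le\eps\le(K/T)^{1/4}$ & $K^{3/4}T^{1/4}/\eps$\\
$K/T\le\eps\le(K/T)^{1/2}$ & $\sqrt{KT/\eps}$\\
$\eps\le K/T$ & $T$\\
\bottomrule
\end{tabular}
\end{center}
For example, take $K$ fixed. At $\eps=T^{-1/4}$ the upper bound improves from $T^{3/4}$ to $T^{1/2}$. At $\eps=T^{-1/2}$ the earlier bounds were $T^{1/2}$ and $T$, and the answer is $T^{3/4}$.

\subsection{Related work}

\citet{tossou2017} and \citet{agarwal2017} add Laplace noise to each observed loss and run exponential weights, which gives $\widetilde O(\sqrt{KT}/\eps)$. Closest to our work is \citet{asi2025}, from which we take the idea of releasing one noisy sum per batch. Their oblivious rate is also attained, up to logarithms, by a recent best-of-both-worlds algorithm~\citep{bobw2026}. Lower bounds of order $\sqrt{KT}+K/\eps$ hold already for stochastic losses~\citep{azize2022,jdp2027}.

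With full information, \citet{agarwal2017} obtain $\widetilde O(\sqrt T+K/\eps)$ for oblivious losses. Under approximate privacy, the randomness of sampling alone gives $\widetilde O(\sqrt T/\eps)$~\citep{dwork2014,jain2014}. \citet{asi2023} prove that adaptive adversaries can force linear regret under pure privacy, and under approximate privacy when $\eps$ is somewhat below $T^{-1/2}$. Their constructions use a number of experts at least of order $T$, a range in which bandit regret is linear even without privacy.\footnote{\citet{saha2025} state a pure-privacy bound for adaptive adversaries that is polylogarithmic in $K$. When a whole loss vector may change, as in Definition~\ref{def:dp}, such a bound is excluded both by \citet{asi2023} and by Theorem~\ref{thm:full}, so we do not use it as a benchmark.}

Several parts of our algorithm are known. A log-barrier is used to control sampling probabilities in ratio by \citet{wei2018} and \citet{bubeck2018}, and for the purpose of inference by \citet{halder2026}. Adding the barrier to the entropy regularizer follows \citet{bubeck2018}. Our bonus, which tracks the largest importance weight seen so far, follows \citet{lee2020}, \citet{foster2020} and \citet{zimmert2022}. We also use implicit exploration~\citep{neu2015} and the norm-based noise of \citet{hardt2010}. Lemma~\ref{lem:smooth} has the same aim as the purification method of \citet{lin2025}. It perturbs inputs instead of outputs, which lets it run online.

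Our lower bound treats the learner as a market maker facing an informed trader, in the spirit of \citet{kyle1985}. It limits the trader's losses by a bound on revealed information of the kind used in repeated games~\citep{aumann1995}, and it uses sparse perturbations as in the coupling of \citet{karwa2018}. \citet{cummings2016} showed that adaptive traders can profit from the noise of a private market maker who posts prices. Here the adversary sees only one sampled action per round, and this restriction produces the exponent $1/4$.

\subsection{Contributions}

Section~\ref{sec:setup} defines the problem and gives a criterion for pure privacy. Section~\ref{sec:algo} develops the algorithm, and Sections~\ref{sec:theory} and~\ref{sec:full} state the following results.
\begin{itemize}
\item \textbf{A private algorithm for adaptive adversaries.} Theorem~\ref{thm:upper} gives a pure $\eps$-private algorithm whose regret is $O((\sqrt{KT}+\Gamma)\log^{3/2}T)$ with high probability.
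\item \textbf{A matching lower bound.} Theorem~\ref{thm:lower} shows that every $(\eps,\delta)$-private algorithm with $\delta\le\eps/T$ has pseudo-regret $\Omega(\min\{T,\sqrt{KT}+\Gamma\})$.
\item \textbf{Full information.} Theorem~\ref{thm:full} determines the minimax regret of pure private prediction with expert advice, for every number of experts and up to logarithms.
\end{itemize}

\subsection{Notation}

Throughout, $K\ge2$, $T\ge3$, $0<\eps\le1$ and $\Lambda:=\log T$. Logarithms are natural, and $\Delta$ is the probability simplex in $\R^K$. Coordinates of a vector are written $p_i$ or $p(i)$. The law $\Lap(s)$ has density $e^{-|x|/s}/(2s)$. We write $\TV$, $\KL$ and $I$ for total variation distance, relative entropy and mutual information. The letters $c$ and $C$ denote positive universal constants. We have not optimized any constant.

\section{Background and problem formulation}
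\label{sec:setup}

\subsection{The bandit problem and the privacy constraint}

An \emph{adversary} $\ell$ is a sequence of maps, the $t$-th of which sends the past arms $A_1,\dots,A_{t-1}$ to a loss vector $\ell_t\in[0,1]^K$. It is oblivious if all these maps are constant. Randomized adversaries are mixtures of deterministic ones and need no separate treatment. In round $t$ the learner draws $A_t\in[K]$, using its past observations and its own randomness, and then observes $\ell_t(A_t)$. The regret and the pseudo-regret are
\[
\Reg:=\max_{j\in[K]}\sum_{t=1}^T\bigl(\ell_t(A_t)-\ell_t(j)\bigr),
\qquad
\PReg:=\max_{j\in[K]}\E\sum_{t=1}^T\bigl(\ell_t(A_t)-\ell_t(j)\bigr)\le\E[\Reg].
\]
Let $\Prob_\ell$ be the law of $(A_1,\dots,A_T)$ against $\ell$.

\begin{definition}\label{def:dp}
An algorithm is $(\eps,\delta)$-private if $\Prob_\ell(E)\le e^\eps\Prob_{\ell'}(E)+\delta$ for every $E\subseteq[K]^T$ and all adversaries $\ell,\ell'$ whose maps coincide except in one round. It is $\eps$-private if this holds with $\delta=0$.
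\end{definition}

The probability of an action sequence depends on the adversary only through the losses observed along that sequence. Hence, for $\delta=0$, Definition~\ref{def:dp} is equivalent to the usual definition for fixed loss tables. It is then also equivalent to the interactive definition of \citet{jain2023}, in which the differing round is chosen adaptively. For $\delta>0$ it is implied by the interactive definition, so our lower bound applies to that definition too.

\subsection{A sufficient condition for pure privacy}

Our algorithm samples many actions from distributions that depend weakly on unperturbed losses. The resulting privacy loss is small on typical action sequences, but pure privacy requires a bound on all of them. It turns out that a bound on the \emph{second} derivative of the log-likelihood is enough, provided the input is perturbed with a very small probability.

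Let $\mathcal N_k$ be the law on $\R^k$ of a vector $\zeta$ that equals $0$ with probability $1-T^{-3}$, and otherwise has density proportional to $\exp(-\eps\|\zeta\|_\infty/16)$.

\begin{lemma}\label{lem:smooth}
Let $F:\R^k\to(0,1]$ be twice continuously differentiable. Suppose that, for all $u,y\in\R^k$,
\begin{equation}\label{eq:curv}
y^\top\nabla^2\log F(u)\,y\ \ge\ -\frac{\eps^2}{128(4k+3\Lambda)}\,\|y\|_\infty^2 .
\end{equation}
If $\zeta\sim\mathcal N_k$ and $\|u-u'\|_\infty\le1$, then $\E F(u+\zeta)\le e^{\eps/2}\,\E F(u'+\zeta)$.
\end{lemma}

The reason is that wherever $\log F$ is steep, condition~\eqref{eq:curv} forces $F$ to be much larger nearby. The rare perturbation then dominates the likelihood. This lemma and the others are proved in Appendix~\ref{app:lemmas}.

\section{A Regularized Algorithm with Private Corrections}
\label{sec:algo}

\subsection{Why batching alone is not enough}

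The calculations in this subsection are informal and are not used in the proofs. Divide time into blocks of length $\tau$, and release a noisy loss sum for every arm after each block. For an arm of probability $1/K$, importance weighting scales the noise to $K/\eps$. Over $T/\tau$ blocks this costs about $(K/\eps)\sqrt{T/\tau}$. If the sampling distribution is frozen within blocks, the delay costs another $\sqrt{\tau T}$. The best trade-off is $\sqrt{KT/\eps}$.

The cost of delay disappears if the distribution reacts to losses before they are released. With learning rate $\eta$, one loss moves the log-probability of its arm by about $\eta K$. That arm is drawn about $\tau/K$ times per block, so the typical privacy loss is $\eta\sqrt{K\tau}$. Taking $1/\eta$ to be the cost of the noise, the privacy loss stays below $\eps$ for blocks as long as $\sqrt{KT}$. This gives $K^{3/4}T^{1/4}/\eps$.

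One obstacle remains. If importance weights depend on unreleased losses, then changing one loss changes all later estimates. We avoid this with two kinds of rounds, selected by a fair coin. A \emph{probing} round samples from a distribution $q$ computed from released sums, and only these rounds are used for learning. The other rounds sample from $2p-q$, where $p$ is the up-to-date distribution. The adversary does not know the coin in advance, so it faces exactly $p$. For $2p-q$ to be a distribution, $p$ must stay close to $q$ in ratio, including on arms of very small probability.

\subsection{The regularizer}

We obtain this control by adding a log-barrier to the negative entropy:
\[
\Psi(p):=\sum_{i=1}^K\Bigl(p_i\log p_i-\frac1K\log p_i\Bigr),
\qquad
\Phi(z):=\min_{p\in\Delta}\bigl\{\ip zp+\Psi(p)\bigr\}.
\]
Let $\pi(z)$ be the minimizer. For $x>0$ and for $q\in\Delta$ with positive entries, set
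\[
\omega(x):=\frac{x}{x+1/K},\qquad h(x):=x\,\omega(x),\qquad \|y\|_q:=\max_i\,\omega(q_i)|y_i| .
\]

\begin{lemma}[Ratio stability]\label{lem:ratio}
Let $q=\pi(z)$ and $\|y\|_q,\|y'\|_q\le1/25$.
\begin{enumerate}[label=(\roman*)]
\item For every $i$, $|\log(\pi_i(z+y)/q_i)|\le6\|y\|_q$. In particular, $3/4\le\pi_i(z+y)/q_i\le4/3$.
\item $\Phi(z+y')\ge\Phi(z+y)+\ip{\pi(z+y)}{y'-y}-\sum_ih(q_i)(y_i'-y_i)^2$.
\end{enumerate}
\end{lemma}

To remain in this region on every input, we clip smoothly. Let $\chi(v):=v$ for $|v|\le1/50$, and $\chi(v):=\operatorname{sign}(v)\bigl(1+\tanh(50|v|-1)\bigr)/50$ otherwise. This function is twice continuously differentiable, with $|\chi|\le1/25$, $|\chi'|\le1$ and $|\chi''|\le50$. For $v\in\R^K$ define
\[
\widetilde\pi(z,v):=\pi(z+y),\qquad\text{where }y_i=\chi(v_i)/\omega(\pi_i(z)).
\]

\begin{lemma}[Curvature of the log-likelihood]\label{lem:second}
Let $q=\pi(z)$ and $w(v):=2\widetilde\pi(z,v)-q$. For every $v\in\R^K$, the vector $w(v)$ lies in $\Delta$ and has positive entries. Moreover, for all $i,j\in[K]$,
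\[
\Bigl|\frac{\partial^2}{\partial v_i^2}\log w_j(v)\Bigr|\le2000\,\bigl(\one\{j=i\}+q_i\bigr).
\]
\end{lemma}

Algorithm~\ref{alg:main} combines these pieces. The noise $Z_b$ is drawn only at the end of block $b$, so the adversary cannot anticipate it. The vector $m_b$ supplies a bonus that offsets the estimation error on rarely played arms.

\begin{algorithm}[t]
\caption{Probe-and-Correct}\label{alg:main}
\begin{algorithmic}
\State \textbf{Inputs}: horizon $T$, privacy level $\eps$, block length $\tau$, learning rate $\eta$.
\State \textbf{Initialize}: $z_1=0$ and $m_0=(1,\dots,1)$.
\For{blocks $b=1,\dots,N:=\lceil T/\tau\rceil$}
 \State Set $q=q_b:=\pi(z_b)$, \ $q^+_i=q_b^+(i):=q_i+1/T$, \ and $v=0$.
 \For{rounds $t$ of block $b$}
  \State Call $t$ \emph{corrected} if $\eps\ge\sqrt{K/T}$ and, so far in this block,
  \State \qquad each arm $i$ has been drawn at most $3\tau(q_i+1/K)$ times.
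  \State Set $\pt_t=\widetilde\pi(z_b,v)$ if $t$ is corrected, and $\pt_t=q$ otherwise.
  \State Draw a fair coin $\xi_t\in\{0,1\}$ and $\zeta_t\sim\mathcal N_1$.
  \If{$\xi_t=1$}
   \State Draw $A_t\sim q$. For $i=A_t$, add $2\eta\,\omega(q_i)\,(\ell_t(i)+\zeta_t)/q_i^+$ to $v_i$.
  \Else
   \State Draw $A_t\sim2\pt_t-q$ and discard the loss.
  \EndIf
 \EndFor
 \For{arms $i\in[K]$}
  \State $S_b(i)=Z_b(i)+\sum_{t\text{ in block }b}\xi_t\one\{A_t=i\}\ell_t(i)$, with a fresh $Z_b(i)\sim\Lap(2/\eps)$.
  \State $m_b(i)=\max\{m_{b-1}(i),\,1/(Kq_i^+)\}$.
  \State $z_{b+1}(i)=z_b(i)+2\eta S_b(i)/q_i^+-\bigl(m_b(i)-m_{b-1}(i)\bigr)/100$.
 \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical guarantees}
\label{sec:theory}

Our results are stated in terms of
\[
\Gamma:=\min\Bigl\{\frac{K^{3/4}T^{1/4}}{\eps},\ \sqrt{\frac{KT}{\eps}}\Bigr\}
\qquad\text{and}\qquad
\rho:=\max\{\sqrt{KT},\,\Gamma\}.
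\]
If $\rho>T/(10\Lambda)$, we play uniformly at random and ignore all losses. Otherwise $K\le T$, and we replace $\eps$ by $\min\{\eps,(K/T)^{1/4}\}$. This strengthens privacy and leaves $\rho$ unchanged. We then run Algorithm~\ref{alg:main} with
\begin{equation}\label{eq:params}
\tau:=\bigl\lceil\max\{\sqrt{KT},\,K/\eps\}\bigr\rceil,
\qquad
\eta:=\frac{10^{-4}}{\rho\sqrt\Lambda}.
\end{equation}

\subsection{Privacy and regret of the algorithm}

\begin{theorem}\label{thm:upper}
The procedure above has the following properties.
\begin{enumerate}[label=(\roman*)]
\item It is $\eps$-private.
\item Against every adaptive adversary, $\Reg\le C\rho\log^{3/2}T$ with probability at least $1-1/T$.
\end{enumerate}
\end{theorem}

Since $\Reg\le T$, the same bound holds in expectation. Each round requires one evaluation of $\pi$, which amounts to finding a single normalizing constant. For fixed $K$ and $\eps=T^{-a}$ with $0<a<1/2$, the bound is polynomially smaller than the oblivious guarantee of \citet{asi2025}.

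\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
Let $0\le\delta\le\eps/T$. For every $(\eps,\delta)$-private bandit algorithm there is a deterministic adaptive adversary against which $\PReg\ge c\min\{T,\rho\}$.
\end{theorem}

Together, the theorems show that the minimax rate is the same, up to logarithms, for pseudo-regret and for expected regret. It is also the same for every $\delta\in[0,\eps/T]$.

\section{Learning with full information}
\label{sec:full}

Suppose now that the learner observes the whole vector $\ell_t$ after each round. Definition~\ref{def:dp} is unchanged.

\begin{theorem}\label{thm:full}
The following hold with full information.
\begin{enumerate}[label=(\roman*)]
\item There is an $\eps$-private algorithm such that, against every adaptive adversary, $\Reg\le C(\sqrt T+\Gamma)\log^{3/2}T$ with probability at least $1-1/T$.
\item For every $\eps$-private algorithm there is a deterministic adaptive adversary against which $\PReg\ge c\min\{T,\sqrt T+\Gamma\}$.
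\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:full}. When $\eps\le(K/T)^{1/4}$ we have $\Gamma\ge\sqrt{KT}$, so seeing all $K$ losses improves the regret by at most a logarithmic factor. Part~(ii) gives linear regret as soon as $K\ge\eps T$. Combined with \citet{agarwal2017}, it also separates adaptive from oblivious adversaries with only two experts.

\section{Proof of Theorem~\ref{thm:upper}}

Both claims are trivial under uniform play, so assume $\rho\le T/(10\Lambda)$ and $\eps\le(K/T)^{1/4}$. Since $\rho\ge\sqrt{2T}$, we have $T\ge200$ and $\Lambda\ge4$.

Put $\tau_0=\max\{\sqrt{KT},K/\eps\}$, so that $\rho=(K/\eps)\sqrt{T/\tau_0}$. Either $\tau_0=\sqrt{KT}$ or $\tau_0=\rho^2/T$, and in both cases $\tau_0\le\rho$. Hence $K/\eps\le\rho/\sqrt\Lambda$. Also $\tau_0\ge KT/\rho\ge10K\Lambda$ and $N\le2T/\tau_0$. We record the consequences:
\begin{gather}
10K\Lambda\le\tau\le2\rho,\qquad KT\le\rho^2,\qquad NK^2/\eps^2\le2\rho^2,\qquad \eta K\Lambda\le10^{-4}\eps,\label{eq:facts}\\
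K\tau\le2\eps^2\rho^2\ \text{ if }\eps\ge\sqrt{K/T},\qquad\qquad \tau T\le2\rho^2\ \text{ if }\eps<\sqrt{K/T}.\label{eq:cases}
\end{gather}
We will also use the elementary bounds
\begin{equation}\label{eq:weights}
\max\Bigl\{\frac{\omega(q_i)}{q_i^+},\ \frac{h(q_i)}{(q_i^+)^2}\Bigr\}\le\frac1{q_i+1/K}\le K
\end{equation}
and, for $Z\sim\Lap(2/\eps)$ and $|s|\le\eps/4$,
\begin{equation}\label{eq:mgf}
\E e^{sZ}=(1-4s^2/\eps^2)^{-1}\le e^{8s^2/\eps^2}.
\end{equation}

\subsection*{Part (i): Proof of privacy}

We prove privacy of a larger output, consisting of the arms $(a_t)$, the coins $(\xi_t)$ and the sums $(S_b)$. Fix a value of this output. It determines every $z_b$, $q_b$ and $m_b$, as well as the set of corrected rounds. Let $x_t$ be the loss observed in round $t$ along $(a_t)$, and let $f$ be the density of $\Lap(2/\eps)$. Writing $b(t)$ for the block of round $t$, the density of the output is
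\begin{equation}\label{eq:density}
2^{-T}\prod_{t:\,\xi_t=1}q_{b(t)}(a_t)
\ \times\ \prod_{b,i}f\Bigl(S_b(i)-\sum_{t:\,b(t)=b}\xi_t\one\{a_t=i\}x_t\Bigr)
\ \times\ \E_\zeta\prod_{t:\,\xi_t=0}\bigl(2\pt_t-q_{b(t)}\bigr)(a_t).
\end{equation}
Changing the adversary in round $s$ changes only $x_s$, and by at most $1$. If $\xi_s=0$, the density does not change. Suppose $\xi_s=1$, and write $i=a_s$ and $q=q_{b(s)}$. The first factor of~\eqref{eq:density} is unchanged, and the second changes by a factor of at most $e^{\eps/2}$.

For the third factor, fix $\zeta_t$ for all $t\ne s$, and let $F(u)\in(0,1]$ be the product viewed as a function of $u=x_s+\zeta_s$. Only the later corrected rounds of block $b(s)$ depend on $u$. They do so through $v_i$, which is affine in $u$ with slope at most $2\eta/(q_i+1/K)$ by~\eqref{eq:weights}. By the definition of a corrected round,
\[
\sum_{t\text{ corrected},\ b(t)=b(s)}\bigl(\one\{a_t=i\}+q_i\bigr)\le3\tau(q_i+1/K)+1+\tau q_i\le5\tau(q_i+1/K).
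\]
If there are no corrected rounds, $F$ is constant. Otherwise $\eps\ge\sqrt{K/T}$, and Lemma~\ref{lem:second} with~\eqref{eq:cases} gives
\[
|(\log F)''|\le\frac{2000\cdot4\eta^2\cdot5\tau}{q_i+1/K}\le4\cdot10^4\,\eta^2K\tau\le\frac{8\cdot10^{-4}\eps^2}{\Lambda}\le\frac{\eps^2}{128(4+3\Lambda)}.
\]
By Lemma~\ref{lem:smooth} with $k=1$, the expectation over $\zeta_s$ changes by a factor of at most $e^{\eps/2}$. This remains true after averaging over the other $\zeta_t$. So the density changes by a factor of at most $e^\eps$, and integrating out the coins and sums proves the claim. \qed

\subsection*{Part (ii): Proof of the regret bound}

For a round $t$ of block $b$, define
\[
\lh_t(i):=\frac{2\xi_t\one\{A_t=i\}\ell_t(i)}{q_b^+(i)},\qquad
y_t:=\eta\sum_{s<t:\,b(s)=b}\lh_s,\qquad p_t:=\pi(z_b+y_t).
\]
Let $y_b^{\rm end}$ and $p_b^{\rm end}$ be the corresponding vectors when the sum runs over the whole block. Given the past, $A_t$ has law $\pt_t$, and $\lh_t(i)$ has mean $\ell_t(i)q_b(i)/q_b^+(i)$. By Lemma~\ref{lem:ratio}, we always have $\pt_t\le\frac43q_b$.

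\paragraph{Step 1: a good event.}
Let $\mathcal E$ be the event that
\begin{itemize}[nosep]
\item all $\zeta_t$ vanish;
\item $|Z_b(i)|\le8\Lambda/\eps$ for all $b,i$;
\item for all $b,i$, arm $i$ is drawn at most $3\tau(q_b(i)+1/K)$ times in block $b$.
\end{itemize}
Each of the first two conditions fails with probability at most $T^{-2}$. For the third, put $r=\tau(q_b(i)+1/K)\ge10\Lambda$. Given the history before the block, the number of draws has exponential moment at most $\exp(\frac43(e-1)r)$. It therefore exceeds $3r$ with probability at most $e^{-0.7r}\le T^{-7}$. Hence $\Prob(\mathcal E^c)\le3T^{-2}$.

On $\mathcal E$, the bounds~\eqref{eq:weights} and~\eqref{eq:facts} give
\begin{equation}\label{eq:small}
\|y_t\|_{q_b}\le\|y_b^{\rm end}\|_{q_b}\le6\eta\tau\le1/50 .
\end{equation}

\paragraph{Step 2: from incurred losses to estimated losses.}
The variable $\ell_t(A_t)-\ip{\pt_t}{\lh_t}$ lies in $[-3,1]$. Its conditional mean is $\sum_i\pt_t(i)\ell_t(i)/(Tq_b^+(i))\le2K/T$. By the Azuma--Hoeffding inequality, with probability at least $1-T^{-2}$,
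\[
\eta\sum_t\bigl(\ell_t(A_t)-\ip{\pt_t}{\lh_t}\bigr)\le\eta\bigl(2K+4\sqrt{T\Lambda}\bigr)\le1 .
\]
Now work on $\mathcal E$. If $\eps\ge\sqrt{K/T}$, every round is corrected and the clipping is inactive by~\eqref{eq:small}, so $\pt_t=p_t$. Otherwise $\pt_t=q_b$, and Lemma~\ref{lem:ratio}(i) gives $\ip{\pt_t-p_t}{\lh_t}\le36\eta\tau\ip{q_b}{\lh_t}\le72\eta\tau$. In that case $72\eta^2\tau T\le1$ by~\eqref{eq:cases}. In both cases,
\begin{equation}\label{eq:step2}
\eta\sum_t\ell_t(A_t)\le\eta\sum_t\ip{p_t}{\lh_t}+2 .
\end{equation}

\paragraph{Step 3: the potential.}
We move from $z_b$ to $z_{b+1}$ by adding the vectors $\eta\lh_t$ one at a time, then adding the noise $(2\eta Z_b(i)/q_b^+(i))_i$, and finally subtracting the bonus $(m_b-m_{b-1})/100$. On $\mathcal E$, the noise has $\|\cdot\|_{q_b}$-norm at most $16\eta K\Lambda/\eps\le1/100$. The bonus also has norm at most $1/100$, because $m_b(i)-m_{b-1}(i)\le1/(Kq_b^+(i))$. With~\eqref{eq:small}, the whole path stays within distance $1/25$ of $z_b$.

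Apply Lemma~\ref{lem:ratio}(ii) and~\eqref{eq:weights} to the additions. For the subtraction, use the mean value theorem and $\nabla\Phi=\pi\le\frac43q_b$. Summing over blocks, we obtain on $\mathcal E$
\begin{equation}\label{eq:pot}
\Phi(z_{N+1})-\Phi(0)\ge\eta\sum_t\ip{p_t}{\lh_t}-4\eta^2KT+Y-4\eta^2K\sum_{b,i}Z_b(i)^2-\frac1{75}\sum_b\ip{q_b}{m_b-m_{b-1}},
\end{equation}
where
\[
Y:=2\eta\sum_{b,i}\min\bigl\{p_b^{\rm end}(i)/q_b^+(i),\,2\bigr\}\,Z_b(i).
\]
The truncation at $2$ has no effect on $\mathcal E$.

We bound the four error terms. By~\eqref{eq:facts}, $4\eta^2KT\le1$, and on $\mathcal E$ the quadratic noise term is at most $256\eta^2\Lambda^2NK^2/\eps^2\le\Lambda$. The coefficient of $Z_b(i)$ in $Y$ is determined before $Z_b$ is drawn, and is at most $4\eta\le\eps/4$. Thus~\eqref{eq:mgf} gives $\E e^{-Y}\le\exp(128\eta^2NK/\eps^2)\le e^{\Lambda}$, and $Y\ge-3\Lambda$ with probability at least $1-T^{-2}$. Finally, whenever $m_b(i)>m_{b-1}(i)$ we have $q_b(i)\le1/(Km_b(i))$. Since $1\le m_b(i)\le T$,
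\[
\sum_b\ip{q_b}{m_b-m_{b-1}}\le\frac1K\sum_{b,i}\log\frac{m_b(i)}{m_{b-1}(i)}\le\Lambda .
\]
Substituting into~\eqref{eq:pot},
\begin{equation}\label{eq:step3}
\eta\sum_t\ip{p_t}{\lh_t}\le\Phi(z_{N+1})-\Phi(0)+6\Lambda .
\end{equation}

\paragraph{Step 4: comparison with the best arm.}
The next lemma says that the bonus covers both the sampling error and the privacy noise.

\begin{lemma}\label{lem:bonus}
With probability at least $1-T^{-2}$, every arm $j$ satisfies $z_{N+1}(j)\le\eta\sum_t\ell_t(j)+1/100$.
\end{lemma}

Let $u\in\Delta$ put mass $1-1/T$ on an arm with the smallest total loss, and spread the remaining mass uniformly over all arms. The minimum $\Phi(0)$ of $\Psi$ is attained at the uniform distribution, so $\Psi(u)-\Phi(0)\le\log K+\log T\le2\Lambda$. On the event of Lemma~\ref{lem:bonus},
\[
\Phi(z_{N+1})-\Phi(0)\le\ip{z_{N+1}}u+2\Lambda\le\eta\min_j\sum_t\ell_t(j)+\eta+\frac1{100}+2\Lambda .
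\]
Combining this with~\eqref{eq:step2} and~\eqref{eq:step3} gives $\eta\Reg\le11\Lambda$. The total failure probability is at most $6T^{-2}\le1/T$. The choice of $\eta$ in~\eqref{eq:params} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:lower}

For every bandit algorithm, some oblivious adversary forces $\PReg\ge\frac1{20}\min\{T,\sqrt{KT}\}$ \citep[Theorem~5.1]{auer2002}. It therefore suffices to force $c\min\{T,\Gamma\}$. We may assume $T\ge4096$, since pseudo-regret $1/2$ can be forced in the first round.

The adversary secretly favors a fresh random set of arms in each block, and the comparator moves slightly toward those arms. The adversary also penalizes any arm that an observer of the actions would expect the learner to overplay, and rewards the others. This penalty leaves the learner little to gain from the secret. Privacy, in turn, prevents the penalty from cancelling the secret.

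\paragraph{Step 1: the adversary.}
Define
\[
d:=\min\Bigl\{K-1,\Bigl\lfloor\frac T{4096}\Bigr\rfloor\Bigr\},\qquad
D:=\min\Bigl\{\frac d{32\eps},\frac T2\Bigr\},\qquad
n:=\Bigl\lfloor\min\Bigl\{\frac18\Bigl(\frac Td\Bigr)^{1/4},\sqrt{\frac T{2D}}\Bigr\}\Bigr\rfloor\ge1 .
\]
We use $n^2$ blocks, and in this section their length is $\tau:=\lfloor T/n^2\rfloor\ge T/(2n^2)$. The choice of $n$ ensures
\begin{equation}\label{eq:lbparams}
\theta:=D/\tau\le1\qquad\text{and}\qquad\tau\ge2048\,dn^2 .
\end{equation}
Draw signs $\sigma_b\in\{\pm1\}^d$ uniformly for each block, and marks $J_t\sim\mathrm{Bernoulli}(\theta)$ for each round, all independently. Let $\mathcal G_b$ be generated by the signs, marks and actions of the first $b$ blocks.

The comparator is a random walk absorbed at $0$ and $1/d$. For $i\le d$, set
\[
x_0(i)=\frac1{2d},\qquad x_b(i)=x_{b-1}(i)+\frac{\alpha_b(i)\sigma_b(i)}{4nd},\qquad\alpha_b(i):=\one\{0<x_{b-1}(i)<1/d\}.
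\]
Measured in steps, absorption requires a displacement of $2n$, while the displacement has second moment at most $n^2$. Hence $\E\alpha_b(i)\ge3/4$.

In round $t$ of block $b$, let $\bar p_t$ be the conditional law of $A_t$ given $\mathcal G_{b-1}$ and $A_1,\dots,A_{t-1}$. For $i\le d$ define
\[
u_t(i):=\theta\operatorname{sign}\bigl(x_{b-1}(i)-\bar p_t(i)\bigr),\qquad g_t(i):=J_t\sigma_b(i)+u_t(i).
\]
Set $g_t(i)=0$ for $i>d$ and for all rounds after the last block. The losses are $\ell_t(i)=1/2-g_t(i)/4\in[0,1]$.

This definition is not circular, because $\bar p_t$ is determined by the algorithm and by the adversary's rules before round $t$. On histories of probability zero we put $u_t=0$. Thus $u_t$ is a fixed function of the past actions and of the signs and marks of \emph{earlier} blocks.

Below, inner products and norms are taken over the first $d$ coordinates. Extend $x_{n^2}$ to a distribution by placing the remaining mass on arm $K$. Once all signs and marks are fixed, the adversary is deterministic and so is this distribution. Hence some deterministic adversary satisfies
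\[
4\PReg\ \ge\ \E\sum_t\bigl(\ip{x_{n^2}}{g_t}-g_t(A_t)\bigr).
\]
Let $G_b$ be the sum of $g_t$ over block $b$. It is $\mathcal G_b$-measurable, and $\E[x_{n^2}\mid\mathcal G_b]=x_b$. Therefore
\begin{equation}\label{eq:split}
4\PReg\ \ge\ \sum_{b=1}^{n^2}\Bigl\{\E\sum_{t\text{ in block }b}\bigl(\ip{x_{b-1}}{g_t}-g_t(A_t)\bigr)+\E\ip{x_b-x_{b-1}}{G_b}\Bigr\}.
\end{equation}
We bound the two terms for a fixed block $b$.

\paragraph{Step 2: the learner gains little from the signs.}
Let $p_t^\sigma$ be the conditional law of $A_t$ given $\mathcal G_{b-1}$, the past actions and $\sigma_b$. The mark $J_t$ is independent of $(\mathcal G_{b-1},\sigma_b,A_t)$, so
\begin{align*}
\E\bigl[\ip{x_{b-1}}{g_t}-g_t(A_t)\bigr]
&=\E\ip{u_t}{x_{b-1}-\bar p_t}+\theta\,\E\ip{\sigma_b}{x_{b-1}-p_t^\sigma}\\
&=\theta\,\E\bigl[\|x_{b-1}-\bar p_t\|_1+\ip{\sigma_b}{x_{b-1}-\bar p_t}+\ip{\sigma_b}{\bar p_t-p_t^\sigma}\bigr]\\
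&\ge-\theta\,\E\|\bar p_t-p_t^\sigma\|_1 .
\end{align*}
Let $A^{(b)}$ be the actions in block $b$. The chain rule gives
\[
\sum_{t\text{ in block }b}\E\,\KL(p_t^\sigma\,\|\,\bar p_t)=I(\sigma_b;A^{(b)}\mid\mathcal G_{b-1})\le d\log2 .
\]
By Pinsker's inequality, the Cauchy--Schwarz inequality and~\eqref{eq:lbparams},
\begin{equation}\label{eq:cost}
\E\sum_{t\text{ in block }b}\bigl(\ip{x_{b-1}}{g_t}-g_t(A_t)\bigr)\ \ge\ -\theta\sqrt{2\tau d}\ =\ -D\sqrt{2d/\tau}\ \ge\ -\frac D{32n}.
\end{equation}

\paragraph{Step 3: the penalty cannot cancel the signs.}
Let $U_i$ be the sum of $u_t(i)$ over block $b$, so that $|U_i|\le D$. We claim that
\begin{equation}\label{eq:corr}
\sum_{i\le d}\E\bigl[\alpha_b(i)\sigma_b(i)U_i\bigr]\ \ge\ -\frac{Dd}2 .
\end{equation}
This is the only step that uses privacy or the form of the feedback. It rests on a version of group privacy that counts only observed changes.

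\begin{lemma}\label{lem:group}
Consider an $(\eps,\delta)$-private bandit algorithm and two adversaries $\ell,\ell'$. For $a\in[K]^T$, let $Q(a)$ be the number of rounds in which they give different observed losses along $a$. Then, for every integer $k\ge0$,
\[
\TV(\Prob_\ell,\Prob_{\ell'})\le k(\eps+T\delta)+\min\{\Prob_\ell(Q>k),\,\Prob_{\ell'}(Q>k)\}.
\]
\end{lemma}

Fix $i\le d$, all marks, and all signs other than $\sigma_b(i)$. This fixes $\alpha_b(i)$. The two values of $\sigma_b(i)$ give two deterministic adversaries. We set all their losses to $1/2$ after block $b$, which does not affect the law of $U_i$. Under both adversaries $U_i$ is the same function of the actions. Their observed losses differ exactly in the marked rounds of block $b$ in which arm $i$ is drawn. Let $Q_i$ be the number of these rounds.

The conditional mean of $\sigma_b(i)U_i$ is half the difference of the means of $U_i$ under the two adversaries. It is therefore at least $-D$ times their total variation distance. Apply Lemma~\ref{lem:group} with $k=\lfloor1/(8\eps)\rfloor$, and note that $k(\eps+T\delta)\le1/4$. Averaging over the conditioning and using Markov's inequality,
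\[
\E\bigl[\alpha_b(i)\sigma_b(i)U_i\bigr]\ge-D\Bigl(\frac14+\Prob(Q_i\ge k+1)\Bigr)\ge-D\Bigl(\frac14+8\eps\,\E Q_i\Bigr).
\]
Only one arm is drawn per round, so $\sum_i\E Q_i\le\theta\tau=D\le d/(32\eps)$. Summing over $i$ proves~\eqref{eq:corr}.

\paragraph{Step 4: conclusion.}
The marks of block $b$ are independent of $\alpha_b$, and their sum has mean $D$. By~\eqref{eq:corr},
\[
\E\ip{x_b-x_{b-1}}{G_b}=\frac1{4nd}\sum_{i\le d}\E\bigl[\alpha_b(i)\bigl(D+\sigma_b(i)U_i\bigr)\bigr]\ge\frac1{4nd}\Bigl(\frac{3Dd}4-\frac{Dd}2\Bigr)=\frac D{16n}.
\]
Together with~\eqref{eq:split} and~\eqref{eq:cost}, this yields $\PReg\ge nD/128$.

If $D=T/2$, or if $d=\lfloor T/4096\rfloor$, then $D\ge cT$, where the second case uses $\eps\le1$. Otherwise $d=K-1\ge K/2$ and $D=d/(32\eps)$, so
\[
nD\ge c\min\bigl\{D(T/d)^{1/4},\sqrt{DT}\bigr\}\ge c'\,\Gamma .
\]
In every case $\PReg\ge c\min\{T,\Gamma\}$, after adjusting the constant. \qed

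\section{Discussion}

Against an adaptive adversary, the price of privacy is about $(K/\eps)\sqrt N$ with $N=\min\{\sqrt{T/K},\,\eps T/K\}$. The same number appears on both sides of the argument. It is the number of times the algorithm injects fresh noise, and the number of fresh secrets the adversary can afford to plant.

Three questions remain. First, our upper and lower bounds differ by a factor $\log^{3/2}T$. Second, Theorem~\ref{thm:full} concerns pure privacy. With $\delta>0$ and many experts smaller regret is possible~\citep{jain2014}, and we do not determine the optimal rate there. Third, our adversary computes exact conditional laws of the learner's actions. We do not know whether a computationally bounded adversary can force the same regret against every private algorithm.

\appendix

\section{Proofs of Key Lemmas}
\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:smooth}}

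Put $\beta=T^{-3}$, $\gamma=\eps/16$ and $r=4k+\log(1/\beta)$. The constant in~\eqref{eq:curv} is then $2\gamma^2/r$. We have $M(u):=\E F(u+\zeta)=(1-\beta)F(u)+\beta W(u)$, where
\[
W(u):=\frac1{2^kk!}\int_{\R^k}F(u+s/\gamma)\,e^{-\|s\|_\infty}\,ds .
\]
The function $W$ is continuously differentiable, being the convolution of a bounded function with a Lipschitz density whose gradient is integrable. Shifting the density shows that $\log W$ is $\gamma$-Lipschitz for $\|\cdot\|_\infty$, so $\|\nabla W\|_1\le\gamma W$. It suffices to prove $\|\nabla M\|_1\le8\gamma M$, since $8\gamma=\eps/2$.

Fix $u$ and write $\|\nabla\log F(u)\|_1=\lambda\gamma$. If $\lambda\le8$, the bound is immediate. Suppose $\lambda>8$. Consider the cube of vectors $s$ such that each $s_i$ has the sign of $\partial_iF(u)$ (positive if this derivative vanishes) and $r/2\le|s_i|\le r$. Its volume is $(r/2)^k\ge(2k)^k\ge2^kk!$. On this cube, Taylor's theorem and~\eqref{eq:curv} give
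\[
\log F(u+s/\gamma)\ge\log F(u)+\lambda r/2-r .
\]
Restricting the integral to the cube,
\[
W(u)\ge F(u)\,e^{(\lambda/2-2)r}\ge F(u)\,e^{\lambda r/4}\ge F(u)\,e^{\lambda}/\beta .
\]
Hence $\|\nabla F(u)\|_1=\lambda\gamma F(u)\le\gamma\beta W(u)$, and $\|\nabla M(u)\|_1\le2\gamma\beta W(u)\le2\gamma M(u)$. \qed

\subsection{Proof of Lemma~\ref{lem:ratio}}

The barrier makes $p=\pi(z)$ interior. It is characterized by $\log p_j-1/(Kp_j)=\nu-z_j$ for a normalizing scalar $\nu$, and the left side has derivative $1/h(p_j)$. By the implicit function theorem $\pi$ is smooth, and $\nabla\Phi=\pi$. Along any smooth path of arguments $z$, writing $h_j=h(p_j)$,
\begin{equation}\label{eq:deriv}
\dot p_j=h_j(\dot\nu-\dot z_j),\qquad\dot\nu=\frac1H\sum_jh_j\dot z_j,\qquad H:=\sum_jh_j\ge\frac{(\sum_jp_j)^2}{\sum_j(p_j+1/K)}=\frac12 .
\end{equation}
The last inequality is Cauchy--Schwarz. Note also that $\omega$ is increasing, $\omega\le1$, and $\omega(ax)\le a\,\omega(x)$ for $a\ge1$.

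For (i), follow $p=\pi(z+sy)$ for $0\le s\le1$, and put $r=\|y\|_q$. As long as $p\le2q$, we have $\omega(p_j)|y_j|\le2r$ for all $j$. Then~\eqref{eq:deriv} gives $|\dot\nu|\le4r$ and $|\dot p_j/p_j|=\omega(p_j)|\dot\nu-y_j|\le6r$. Since $6r\le0.24<\log(4/3)$, the condition $p\le2q$ persists up to $s=1$, and (i) follows.

For (ii), equation~\eqref{eq:deriv} shows that $\nabla^2\Phi=-\operatorname{diag}(h_j)+hh^\top/H\succeq-\operatorname{diag}(h_j)$. On the segment from $z+y$ to $z+y'$, part (i) gives $h_j\le(4/3)^2h(q_j)\le2h(q_j)$. Taylor's theorem proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:second}}

Let $p=\widetilde\pi(z,v)$. Since $|\chi|\le1/25$, Lemma~\ref{lem:ratio} gives $3/4\le p_j/q_j\le4/3$. Therefore $w_j\ge2p_j/3>0$, and the entries of $w$ sum to one.

Let dots denote derivatives in $v_i$, and put $\iota_j=\one\{j=i\}+q_i\le2$. Only $y_i=\chi(v_i)/\omega(q_i)$ varies, and
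\[
h_i|\dot y_i|\le\tfrac43p_i\le2q_i,\qquad h_i|\ddot y_i|\le67p_i\le90q_i .
\]
By~\eqref{eq:deriv} and $h_j\le p_j$, we get $|\dot\nu|\le4q_i$ and $|\dot p_j|\le4p_j\iota_j$. Differentiating again,
\[
\ddot p_j=h_j\bigl(\ddot\nu-\one\{j=i\}\ddot y_i\bigr)+R_j,\qquad R_j:=\frac{h'(p_j)}{h(p_j)}\,\dot p_j^{\,2}.
\]
Since $0\le h'(x)/h(x)\le2/x$, we have $0\le R_j\le64p_j\iota_j$, and so $\sum_jR_j\le64(p_i+q_i)\le150q_i$. The identity $\sum_j\ddot p_j=0$ reads $H\ddot\nu=h_i\ddot y_i-\sum_jR_j$, whence $|\ddot\nu|\le480q_i$. It follows that $|\ddot p_j|\le544p_j\iota_j$. Finally,
\[
\Bigl|\frac{\partial^2}{\partial v_i^2}\log w_j\Bigr|\le\frac{2|\ddot p_j|}{w_j}+\Bigl(\frac{2\dot p_j}{w_j}\Bigr)^2\le1632\,\iota_j+144\,\iota_j^2\le2000\,\iota_j ,
\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:bonus}}

Unrolling the update gives $z_{N+1}(j)=\eta\sum_t\ell_t(j)+X_j-(m_N(j)-1)/100$, where
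\[
X_j:=\eta\sum_t\bigl(\lh_t(j)-\ell_t(j)\bigr)+\sum_b\frac{2\eta Z_b(j)}{q_b^+(j)}.
\]
We must show $X_j\le m_N(j)/100$. Fix $\mu\in\{1,2,4,\dots\}$ with $\mu\le2T$. Let $X_j^\mu$ be the same sum restricted to blocks with $m_b(j)\le\mu$. This condition is determined at the start of the block, and it implies $1/q_b^+(j)\le K\mu$. Put $\lambda=1000\Lambda/\mu$. In these blocks, by~\eqref{eq:facts},
\[
2\lambda\eta/q_b^+(j)\le2000\,\eta K\Lambda\le\eps/5 .
\]
In particular $\lambda\eta\lh_t(j)\le1$. Given the past, $\lh_t(j)$ has mean at most $\ell_t(j)$ and second moment at most $2K\mu$. Since $e^x\le1+x+x^2$ for $x\le1$, the conditional mean of $\exp(\lambda\eta(\lh_t(j)-\ell_t(j)))$ is at most $\exp(2\lambda^2\eta^2K\mu)$. Treating the noise terms with~\eqref{eq:mgf} and using~\eqref{eq:facts},
\[
\log\E e^{\lambda X_j^\mu}\le2\lambda^2\eta^2K\mu T+\frac{8N(2000\,\eta K\Lambda)^2}{\eps^2}\le0.02\Lambda+0.64\Lambda\le\Lambda .
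\]
By Markov's inequality, $X_j^\mu\le5\Lambda/\lambda=\mu/200$ with probability at least $1-T^{-4}$. There are at most $T^2$ pairs $(j,\mu)$, so with probability at least $1-T^{-2}$ this holds for all of them. Choosing $\mu\in[m_N(j),2m_N(j))$ gives $X_j=X_j^\mu\le m_N(j)/100$. \qed

\subsection{Proof of Lemma~\ref{lem:group}}

Along an action sequence, call a round a \emph{disagreement} if $\ell$ and $\ell'$ give different observed losses in it. Let $\ell^{(j)}$ be the adversary that uses the map of $\ell'$ in round $t$ if fewer than $j$ disagreements occurred before $t$, and the map of $\ell$ otherwise. Write $\Prob_j$ for the resulting law, so that $\Prob_0=\Prob_\ell$. Along any sequence, the observed losses of $\ell^{(j-1)}$ and $\ell^{(j)}$ differ only at the $j$-th disagreement.

Fix $E\subseteq[K]^T$, and let $E_t$ consist of the sequences in $E$ whose $j$-th disagreement is round $t$. Modify $\ell^{(j-1)}$ by replacing its $t$-th map with that of $\ell'$. Along every sequence in $E_t$, the modified adversary gives the same observed losses as $\ell^{(j)}$. Privacy therefore yields $\Prob_{j-1}(E_t)\le e^\eps\Prob_j(E_t)+\delta$. Sequences with fewer than $j$ disagreements have the same probability under both laws. Summing over $t$ gives $\Prob_{j-1}(E)\le e^\eps\Prob_j(E)+T\delta$, and so
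\[
\TV(\Prob_{j-1},\Prob_j)\le1-e^{-\eps}+T\delta\le\eps+T\delta .
\]
The laws $\Prob_k$ and $\Prob_{\ell'}$ agree on every sequence with $Q\le k$, so their distance is at most $\Prob_{\ell'}(Q>k)$. The triangle inequality gives the bound with this term. Exchanging $\ell$ and $\ell'$ gives the other. \qed

\section{Proof of Theorem~\ref{thm:full}}
\label{app:full}

\subsection*{Part (i): The upper bound}

If $\eps<(K/T)^{1/4}$, then $\rho=\Gamma$, and Theorem~\ref{thm:upper} applies with the extra feedback ignored. Otherwise $K\le T$ and $\Gamma=K^{3/4}T^{1/4}/\eps\ge K/\eps$. Take
\[
\tau=\lceil\sqrt{KT}\rceil,\qquad N=\lceil T/\tau\rceil,\qquad\eta=\frac{10^{-4}}{(\sqrt T+\Gamma)\sqrt\Lambda},
\]
so that $NK^2/\eps^2\le2\Gamma^2$. At the end of block $b$, form $S_b=Z_b+\sum_{t\text{ in block }b}\ell_t$, where $Z_b$ has independent $\Lap(2K/\eps)$ entries. In round $t$ of block $b$, draw arm $j$ with probability proportional to
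\[
\exp\Bigl(-\eta\sum_{b'<b}S_{b'}(j)-\eta\sum_{s<t\text{ in block }b}\bigl(\ell_s(j)+\zeta_s(j)\bigr)\Bigr),
\]
where the vectors $\zeta_s\sim\mathcal N_K$ are independent.

\paragraph{Privacy.}
Fix the actions and the sums $S_b$, and factor their density as in~\eqref{eq:density}. Changing $\ell_s$ moves one block sum by at most $K$ in $\|\cdot\|_1$, so the Laplace factor changes by at most $e^{\eps/2}$. Fix $\zeta_t$ for $t\ne s$, and let $F(u)$ be the product of the action probabilities as a function of $u=\ell_s+\zeta_s$. At most $\tau$ of these probabilities depend on $u$. The logarithm of each has second derivative in direction $y$ equal to $-\eta^2$ times the variance of $y_j$ under that round's distribution. Hence $y^\top\nabla^2\log F\,y\ge-\eta^2\tau\|y\|_\infty^2$, and
\[
\eta^2\tau\le\frac{2\cdot10^{-8}\eps^2}{K\Lambda}\le\frac{\eps^2}{128(4K+3\Lambda)}.
\]
Lemma~\ref{lem:smooth} with $k=K$ bounds the change in the remaining factor by $e^{\eps/2}$.

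\paragraph{Regret.}
Let $W$ be the running sum of the exponential weights computed without the $\zeta_s$, and let $p_t$ be the corresponding distribution. With probability at least $1-T^{-2}$, all $\zeta_s$ vanish and the algorithm samples from $p_t$ in every round.

Round $t$ decreases $\log W$ by at least $\eta\ip{p_t}{\ell_t}-\eta^2$. Adding $Z_b$ multiplies $W$ by a factor $V_b$, which is an average of the numbers $e^{-\eta Z_b(j)}$ with weights determined before $Z_b$ is drawn. Since $\eta K\le\eps/4$, the bound~\eqref{eq:mgf} shows that $\prod_bV_b$ and each $\exp(\eta\sum_bZ_b(j))$ have mean at most $\exp(8N\eta^2K^2/\eps^2)\le e$. With probability at least $1-(K+1)T^{-4}$, all of their logarithms are therefore at most $5\Lambda$.

Initially $W=K$, and at the end $W$ is at least the weight of any arm $j$. Thus
\[
\eta\sum_t\bigl(\ip{p_t}{\ell_t}-\ell_t(j)\bigr)\le\log K+\eta^2T+10\Lambda\le12\Lambda .
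\]
By the Azuma--Hoeffding inequality, the incurred loss exceeds the sum of its conditional means by more than $\sqrt{2T\Lambda}$ with probability at most $T^{-4}$. The failure probabilities sum to at most $1/T$, and part (i) follows. \qed

\subsection*{Part (ii): The lower bound}

Even without privacy, some oblivious adversary forces $\PReg\ge c\sqrt T$~\citep[Section~3.7]{cbl2006}. For the term $\min\{T,\Gamma\}$, use the adversary of Section~\ref{sec:lower}. Steps 1, 2 and 4 there do not depend on the feedback, so only~\eqref{eq:corr} needs a new proof.

Condition on $\mathcal G_{b-1}$. Let $P_{\sigma,J}$ be the law of $A^{(b)}$ given the signs $\sigma_b=\sigma$ and the marks $J$ of block $b$. Let $P_0$ be its law when no round of the block is marked and the same functions $u_t$ are used. The law $P_0$ does not depend on $\sigma$. Up to the end of block $b$, the two adversaries differ only in the $|J|$ marked rounds of that block. Pure privacy therefore gives $P_{\sigma,J}\le e^{\eps|J|}P_0$ pointwise. Consequently
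\[
I(\sigma_b;A^{(b)})\le\E\,\KL(P_{\sigma_b,J}\,\|\,P_0)\le\eps D\le d/32 .
\]
Let $X=-\sum_{i\le d}\alpha_b(i)\sigma_b(i)U_i$. Each $U_i$ is a function of $A^{(b)}$ bounded by $D$. So under the product of the marginal laws of $\sigma_b$ and $A^{(b)}$, the mean of $e^{sX}$ is at most $e^{s^2dD^2/2}$. By the Donsker--Varadhan inequality, under the true joint law,
\[
s\,\E X\le I(\sigma_b;A^{(b)})+s^2dD^2/2\qquad\text{for all }s>0 .
\]
Taking $s=1/(4D)$ gives $\E X\le Dd/4$. Averaging over $\mathcal G_{b-1}$ proves~\eqref{eq:corr}, and with it the theorem. \qed

\end{document}
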